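# The Exact Sample Threshold for Identifiability of Constant Modulus Sources, Including Finite Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a noise-free mixture of $d$ constant modulus sources with a full column rank mixing matrix. The symbols are i.i.d. with any fixed law on the unit circle satisfying $Es=Es^2=0$, and the receiver uses only the constant modulus property. We prove that, as $d\to\infty$, the probability of identifiability tends to $0$ with $2d-1$ samples and tends to $1$, exponentially fast, with $2d$ samples. This includes uniform $L$-PSK for every fixed $L\ge3$. For these signals we also find the exact failure exponent. Uniformly over $d\ge3$ and $N\ge2d+1$, the probability that $N$ samples do not suffice is $(\rho_L+o(1))^N$ as $N\to\infty$, where $\rho_L=2/L$ for odd $L$ and $\rho_L=3(L-1)/L^2$ for even $L$.**

***Index Terms*—Blind source separation, constant modulus signals, error exponent, identifiability, phase-shift keying (PSK), random matrices.**

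## I. INTRODUCTION

How many samples determine a mixture of $d$ constant modulus (CM) sources? By counting equations and unknowns, van der Veen and Paulraj [1] conjectured that about $2d$ are enough. Leshem, Petrochilos, and van der Veen [2] proved identifiability under a persistence of excitation condition, which requires at least $d(d-1)+1$ samples. They showed that this many suffice almost surely for continuous alphabets. For finite alphabets their large deviations bound needs more than order $d^4$ samples, and the earlier condition of [3] needs exponentially many. Further uniqueness conditions appear in [4], [5].

The question is related to phase retrieval. There, $2d$ generic measurements determine almost every signal [6], [7], and a degree argument shows that $2d-1$ measurements never do [8]. These results do not apply to a finite alphabet, where the data are not generic. Moreover, the signals relevant to CM separation are the coordinate vectors. Unimodular measurements cannot distinguish these, so the subgaussian recovery guarantees of [9] do not cover them.

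Here we prove the conjectured count for large $d$, with no extra samples, even for the smallest complex alphabets. Let the symbols be i.i.d. with a fixed law satisfying $Es=Es^2=0$, and let $p$ be the mass of its largest atom. Let $P(d,N)$ be the probability of nonidentifiability from $N$ samples. Theorems 8 and 9 show that, as $d\to\infty$,
$$P(d,2d)\le\big(2\pi p/e+o(1)\big)^d,\qquad P(d,2d-1)\to1 .$$
The assumptions force $p\le1/3$, so $2\pi p/e<0.771$. Theorem 10 gives the exact exponent of $P(d,N)$ for fixed $L$-PSK, $L\ge3$, in the whole range $d\ge3$, $N\ge2d+1$. To our knowledge, neither the threshold nor the exponent was known for any finite alphabet. The results are asymptotic, unlike the almost sure statement of [2] for continuous alphabets.

The method draws on the theory of discrete random matrices. We separate nearly sparse vectors from spread ones as in Rudelson and Vershynin [10]. From Tikhomirov [11] we take the ideas of randomizing the coefficient vector and of stopping at a threshold scale. Fourier and moment versions of his method appear in [12], a Gaussian version in [13], and a sharp Gaussian integral with a Jacobian factor in [14]. These works treat linear systems. Our equations are quadratic and have $d$ unavoidable solutions. With only one equation to spare, we need a local limit bound near circles that has the sharp constant at exponentially small scales.

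Section II formulates the problem. Sections III and IV treat nearly sparse and spread solutions, respectively. Section V proves the three theorems, and Section VI concludes.

## II. THE IDENTIFICATION PROBLEM

The observations are
$$x(n)=As(n),\qquad s(n)\in\mathbb T^d,\quad n=1,\dots,N,$$
where $\mathbb T$ is the unit circle and the complex matrix $A$ has full column rank $d$. The symbols $s_k(n)$ are independent copies of a variable $s\in\mathbb T$ with
$$Es=Es^2=0. \tag{1}$$
Put $p=\max_\zeta\Pr(s=\zeta)$. Since $9\Pr(s=\zeta)\le E|1+\bar\zeta s+\bar\zeta^2s^2|^2=3$, we have $p\le1/3$. By $L$-PSK we mean the uniform law on the $L$th roots of unity, $L\ge3$. Binary signals must be excluded, since $(s_1+is_2)/\sqrt2$ then has constant modulus.

The data are *identifiable* if every factorization of this form has the same $A$, up to permutation and unimodular scaling of columns. Write $g\cdot z=\sum_kg_kz_k$, and let $S$ be the matrix with rows $s(n)^T$. Call $g\in\mathbb C^d$ *spurious* if it has at least two nonzero entries and $Sg\in\mathbb T^N$.

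*Lemma 1:* The data are identifiable if and only if there is no spurious vector.

*Proof:* If $g$ is spurious and $g_k\ne0$, replace row $k$ of the identity by $g$ to obtain $G$. Then $x(n)=(AG^{-1})(Gs(n))$ is an inequivalent factorization.

Conversely, suppose there is no spurious vector. Then $S$ has rank $d$, because $Sv=0$ with $v\neq 0$ would make $e_1+cv$ spurious for small $c\ne0$. Hence any other factorization has sources $Gs(n)$ with $G$ invertible. Each row of $G$ has exactly one nonzero entry, which is unimodular. ∎

In particular, $P(d,N)$ is nonincreasing in $N$.

A spurious vector may be arbitrarily close to a coordinate vector, so we rescale around $e_1$. Let $V=\mathbb R\times\mathbb C^{d-1}$, of real dimension $D=2d-1$. Put $y(n)=\overline{s_1(n)}s(n)$, and let $y$ denote a generic such vector. Define
$$\Gamma_r=\{z:|1+rz|=1\}\quad(0<r<\infty),\qquad\Gamma_0=i\mathbb R,\qquad\Gamma_\infty=\{0\}.$$
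A pair $(r,u)$ is *admissible* if $r\in\{0\}\cup\{2^j:j\in\mathbb Z\}$, $u\in V$, $1\le\|u\|\le2$, and $g=e_1+ru$ satisfies $g_1=\max_k|g_k|$. It is a *solution* if also $u\cdot y(n)\in\Gamma_r$ for all $n$. After a phase rotation, a spurious vector whose first entry is largest gives a solution. Therefore
$$P(d,N)\le d\,\Pr(\text{a solution exists}). \tag{2}$$

We record two consequences of $0\le|1+w|-1-\operatorname{Re}w\le|w|^2/2$. If $r<\infty$ and $\nu$ is a unit normal at $z\in\Gamma_r$, then
$$\operatorname{dist}(z+w,\Gamma_r)\le|\operatorname{Re}\bar\nu w|+r|w|^2/2. \tag{3}$$
Next, set $\hat r=0$ if $r<2^{-N^2}$, $\hat r=\infty$ if $r>2^{N^2}$, and $\hat r=r$ otherwise. There are $O(N^2)$ values of $\hat r$, and
$$|\operatorname{dist}(z,\Gamma_r)-\operatorname{dist}(z,\Gamma_{\hat r})|\le5d\,2^{-N^2}\qquad(|z|\le3\sqrt d). \tag{4}$$

We also use the standard subgaussian norm bound [15, Thm. 4.4.5]. For every $b>0$ there is $K_b$ such that, for $d\le N$,
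$$\Pr(\|S\|>K_b\sqrt N)\le e^{-bN}. \tag{5}$$
Throughout, $Z$ is an independent circular complex Gaussian with $E|Z|^2=1$. Constants $c,C>0$ may depend on the law of $s$ and on fixed parameters, but not on $d$ or $N$.

## III. NEARLY SPARSE SOLUTIONS

For $L$-PSK put $\rho=\rho_L$, where
$$\rho_L=\begin{cases}2/L,&L\text{ odd},\\3(L-1)/L^2,&L\text{ even}.\end{cases}$$
For every other law put $\rho=3p-2p^2$. In all cases $2p\le\rho\le3p-2p^2\le7/9$.

*Lemma 2:* If $g\in\ell^2$ has at least two nonzero entries and the $s_k$ are independent copies of $s$, then $\Pr(|\sum_kg_ks_k|=1)\le\rho$.

*Proof:* Suppose some $|g_k|\notin\{0,1\}$, and condition on all symbols except $s_k$. Distinct circles meet in at most two points, so the probability is at most $2p$.

Otherwise, two summands $a,b$ are unimodular. Condition on the sum $w$ of the others. If $|w|\ne1$, then $b+w\ne0$, and conditioning on $b$ again gives $2p$. If $|w|=1$, use
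$$|a+b+w|^2-1=\frac{(a+b)(a+w)(b+w)}{abw}. \tag{6}$$
The event is the union of $\{a=-b\}$, $\{a=-w\}$, and $\{b=-w\}$. Its probability is at most $p+(1-p)2p$, which equals $\rho_L$ for even $L$. For odd $L$, each of the three events has probability $0$ or $1/L$. They cannot all have positive probability, as $-1$ would then be an $L$th root of unity. ∎

*Lemma 3:* For every $\varepsilon>0$ there is $\tau>0$ such that, for all $d$ and all admissible $(r,u)$,
$$\Pr(\operatorname{dist}(u\cdot y,\Gamma_r)\le\tau)\le\rho+\varepsilon .$$

*Proof:* Otherwise take counterexamples $(r_m,u_m)$ with $\tau_m\to0$. Order the entries of $u_m$ after the first by decreasing modulus, and pad with zeros. Along a subsequence, $r_m\to r\in[0,\infty]$, $u_m\to v$ entrywise, and $\|u_m\|^2\to\|v\|^2+\sigma^2$.

The $k$th entry is at most $2/\sqrt{k-1}$ in modulus. Lindeberg's theorem, conditionally on $s_1$, therefore gives $u_m\cdot y\to v\cdot y+\sigma Z$ in law. The distance functions converge locally uniformly, so
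$$\Pr(v\cdot y+\sigma Z\in\Gamma_r)\ge\rho+\varepsilon .$$
This forces $\sigma=0$, and hence $v\ne0$.

If $r\in\{0,\infty\}$, then $\Gamma_r\subset i\mathbb R$. The probability is zero when $v=v_1e_1$, since $v_1$ is real. Otherwise it is at most $2p$, since a circle meets a line at most twice.

If $0<r<\infty$, then $g=e_1+rv$ satisfies $g\ne e_1$ and $g_1=\max_k|g_k|$. Either $g=g_1e_1$ and the probability is zero, or Lemma 2 applies. Every case is a contradiction. ∎

*Lemma 4:* For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that the following holds for large $N$ and all $d\le N$. With probability at least $1-(\rho+\varepsilon)^N$, no solution has $u$ within $2\delta$ of a vector with at most $\delta N$ nonzero entries.

*Proof:* Take $\tau$ from Lemma 3 for $\varepsilon/2$, and take $b$ in (5) with $e^{-b}\le\varepsilon/4$. The vectors in question are covered by at most $\sum_{j\le\delta N}\binom Nj(5/\delta)^{2j}$ cells of diameter $6\delta$. For each cell and each value of $\hat r$, fix an admissible representative $(r',u')$ if there is one.

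Suppose that this class contains a solution $(r,u)$ and that $\|S\|\le K_b\sqrt N$. Then $|(u-u')\cdot y(n)|\le\tau/2$ for all but $\delta'N$ indices, where $\delta'=(12\delta K_b/\tau)^2$. By (4), $\operatorname{dist}(u'\cdot y(n),\Gamma_{r'})\le\tau$ at the remaining indices.

Apply Lemma 3 and independence, and sum over representatives and exceptional index sets. The result is at most $CN^2e^{\omega(\delta)N}(\rho+\varepsilon/2)^N$, where $\omega(\delta)\to0$ as $\delta\to0$. Choose $\delta$ small. ∎

## IV. SPREAD SOLUTIONS

Fix $\delta\in(0,1)$, and let $\Sigma$ be the set of vectors with at most $\delta d$ nonzero entries. A solution is *spread* if $\operatorname{dist}(u,\Sigma)\ge\delta\|u\|$. With $\delta$ as in Lemma 4, that lemma covers all other solutions. We work in the set
$$\mathcal U=\{u\in V:\|u\|\le3,\ \operatorname{dist}(u,\Sigma)\ge\delta/2\}.$$
Each $u\in\mathcal U$ has more than $\delta d$ entries of modulus at least $\delta/(2\sqrt d)$. Hence at least $\delta d/2-1$ indices $k\ge2$ satisfy
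$$\delta^2/(4d)\le|u_k|^2\le18/(\delta d). \tag{7}$$
Define
$$H=\{1\}\cup\{k:|u_k|>d^{-1/4}\},\qquad h=\sum_{k\in H}u_ky_k,\qquad\sigma(u)^2=\sum_{k\notin H}|u_k|^2 .$$
Then $|H|\le9\sqrt d+1$, and $c\le\sigma(u)\le3$ for large $d$. We call a quantity *negligible* if, for every fixed $M$, it is at most $e^{-Md}$ for all large $d$.

### A. A Local Limit Bound at Exponentially Small Scales

For $r\in[0,\infty]$ and $t>0$, put
$$F_t(z)=e^{-\operatorname{dist}(z,\Gamma_r)^2/(2t^2)},\qquad f_t(u)=EF_t(u\cdot y),$$
$$\mathcal E_t=\{u\in\mathcal U:\ f_t(u)>EF_t(h+\sigma(u)Z)+td^{-1/5}\}.$$

*Lemma 5:* Fix $\beta\in(p,1)$. Then $d^d\operatorname{vol}(\mathcal E_t)$ is negligible, uniformly in $r$ and in $t\in[\beta^d,1]$.

*Proof:* Until the last paragraph we condition on $s_1$. Then $y_2,\dots,y_d$ are i.i.d. rotated copies of $s$. All estimates are uniform in the rotation.

Choose $q\in(p,\beta)$, and then $\alpha\in(0,\delta/3)$ with $q^{1-2\alpha}<\beta$. Partition $\{2,\dots,d\}$ into $I_1,I_2,I_3$, with $|I_2|=|I_3|=\lfloor\alpha d\rfloor$ and with (7) holding on $I_2$. There are at most $3^d$ partitions, so we may fix one.

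Give $u$ the Gaussian density $(d/\pi)^{D/2}e^{-d\|u\|^2}$, which is at least $e^{-Cd}d^d$ on $\mathcal U$, and fix $M$. We shall discard events of probability $O(e^{-Md})$. We then prove the required inequality for every remaining $u\in\mathcal U$ that satisfies (7) on $I_2$.

Let $\mathbb D=\{|z|\le3\sqrt d\}$, which contains all partial sums of $u\cdot y$ for $u\in\mathcal U$. Let $F$ be $F_t$ multiplied by a $1$-Lipschitz cutoff that equals $1$ on $\mathbb D$ and vanishes for $|z|\ge3\sqrt d+1$. A circle or line meets a disc of radius $R$ in length at most $2\pi R$. Thus
$$\int_{|z|\le R}F\le CtR,\qquad\|F\|_1\le Ct\sqrt d,\qquad\operatorname{Lip}F\le2/t. \tag{8}$$
Define the commuting operators
$$T_j\Phi(z)=E_y\Phi\Big(z+\sum_{k\in I_j}u_ky_k\Big).$$
The quantity to be bounded is $T_3T_2T_1F(u_1)$.

*Step 1: A crude bound.* For fixed $\gamma>0$, any given $\Phi\ge0$, and any given $z$, we claim that
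$$T_j\Phi(z)\le e^{\gamma d}\big(\|\Phi\|_1+q^{|I_j|}\|\Phi\|_\infty\big) \tag{9}$$
outside an event of negligible probability, uniformly in $\Phi$ and $z$.

Fix $m$, and expand $(T_j\Phi(z))^m$ using independent copies $y^1,\dots,y^m$ of $(y_k)_{k\in I_j}$. Call $y^i$ *new* if its distance from the complex span of its predecessors exceeds $1/d$. If $l$ vectors are new, their Gram determinant is at least $d^{-2l}$. The corresponding Gaussian sums $\sum_k u_ky^i_k$ then have joint density at most $d^{3l}$.

To bound the probability of not being new, we use Odlyzko's projection argument [16] in an approximate form (compare [12]). Choose a basis matrix of the span and a largest minor of full order. By Cramer's rule, each coordinate of a vector in the span is a fixed combination of at most $m$ selected coordinates, with coefficients of modulus at most $1$. So if $y^i$ is not new, its selected coordinates determine all the others to within $(m+1)/d$. The conditional probability of this is at most $q_d^{|I_j|-m}$, where
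$$q_d=\sup_w\Pr(|s-w|\le(m+1)/d)\longrightarrow p .$$
Summing over the patterns of new vectors gives
$$E_u(T_j\Phi(z))^m\le\big(d^3\|\Phi\|_1+q_d^{|I_j|-m}\|\Phi\|_\infty\big)^m .$$
By Markov's inequality, (9) fails with probability at most $d^{3m}e^{-\gamma md}$ for large $d$. Since $m$ is arbitrary, the claim follows.

For $\|u\|\le3$, the function $T_1F$ vanishes outside $|z|\le7\sqrt d$. Apply (9) on a $t^2$-net of that disc, which has $e^{O(d)}$ points. Using (8) and $q^{|I_1|}\le Ct$, we obtain, outside a negligible event,
$$\|T_1F\|_\infty\le e^{2\gamma d}t,\qquad\|T_1F\|_2\le e^{3\gamma d}t. \tag{10}$$

*Step 2: Damping of high frequencies.* Let $\varphi(z)=Ee^{i\operatorname{Re}(zy_2)}$ and $\mu(\xi)=\prod_{k\in I_2}\varphi(\bar\xi u_k)$. By (1), $\varphi(z)=1-|z|^2/4+O(|z|^3)$. Hence there is $c_0>0$ such that (7) on $I_2$ implies
$$|\mu(\xi)|\le e^{-c|\xi|^2}\qquad(|\xi|\le2c_0\sqrt d). \tag{11}$$
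Let $Y_l$ be a sum of $l$ independent copies of $s-s'$, where $s'$ is an independent copy of $s$. For $|\xi|\ge c_0\sqrt d$, Gaussian integration gives
$$E_u|\varphi(\bar\xi u_k)|^{2l}=Ee^{-|\xi|^2|Y_l|^2/(4d)}\le Ee^{-c_0^2|Y_l|^2/4}=:\omega_l .$$
The central limit theorem gives $\omega_l\to0$. Also,
$$\Pr_u(|\mu(\xi)|>e^{-d/l})\le e^{2d}\omega_l^{|I_2|}.$$
For $\|u\|\le3$, the function $\mu$ is $3\sqrt d$-Lipschitz. Take a union bound over an $e^{-d}$-net of the annulus below. Its size is $e^{O(d)}$, independently of $l$. Choosing $l$ large, we find $\eta\in(0,\log(1/\beta))$, depending on $M$, such that outside an event of probability $e^{-Md}$,
$$|\mu(\xi)|\le e^{-\eta d}\qquad(c_0\sqrt d\le|\xi|\le\beta^{-3d}). \tag{12}$$

*Step 3: The high-frequency part.* Take a smooth radial function $0\le\chi\le1$ that equals $1$ for $|\xi|\le c_0$ and $0$ for $|\xi|\ge2c_0$. Let $\Pi$ be the Fourier multiplier $\chi(\xi/\sqrt d)$. It is convolution with $d\,\psi(\sqrt d\,z)$ for a radial Schwartz function $\psi$.

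Put $G=(I-\Pi)T_2T_1F$. By (10), $\|G\|_\infty\le Ce^{2\gamma d}t$. By Plancherel's identity, (8), (10), and (12),
$$\|G\|_2\le e^{-\eta d}\|T_1F\|_2+\beta^{3d}\|\nabla F\|_2\le2e^{(3\gamma-\eta)d}t .$$
The function $G$ does not depend on $u_1$ or on the entries in $I_3$. We may therefore apply (9), conditionally, with $j=3$, $\Phi=|G|1_{\mathbb D}$, and $z=u_1$. For $\gamma$ small enough this gives
$$|T_3G(u_1)|\le Ce^{\gamma d}\big(\sqrt d\,e^{(3\gamma-\eta)d}+q^{|I_3|}e^{2\gamma d}\big)t\le e^{-cd}t .$$

*Step 4: The low-frequency part.* What remains is $\int F\varpi$, where $\varpi(z)=d\,E\psi(\sqrt d(z-u\cdot y))$. Let $\varpi_0$ be the density of $h+\sigma(u)Z$.

Since $\sum_{k\notin H}|u_k|^3\le9d^{-1/4}$, the Fourier transforms of $\varpi$ and $\varpi_0$ differ by $O(d^{-1/4}\log^3d)$ on $|\xi|\le\log d$. Elsewhere both are at most $e^{-c|\xi|^2}$ in modulus, by (11). Thus $\|\varpi-\varpi_0\|_\infty=O(d^{-1/4}\log^5d)$.

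For $|z|\ge\log d$, Hoeffding's inequality and the decay of $\psi$ give $|\varpi(z)|\le d^{-2}$. By (8),
$$\int F\varpi\le\int F_t\varpi_0+O(td^{-1/4}\log^6d).$$

Consequently, for each $s_1$, the conditional inequality holds with error $td^{-1/5}/2$, outside a set whose volume times $d^d$ is negligible. Now average over $s_1$. Since $F_t\le1$, a point of $\mathcal E_t$ must be exceptional for a set of values of $s_1$ with probability at least $td^{-1/5}/2$. By Fubini's theorem, this costs a factor $2d^{1/5}/t=e^{O(d)}$ in volume. ∎

The Appendix shows that the density of $|w+Z|$ is at most $\sqrt{2/e}$ for every $w$. The density of $\operatorname{Re}(w+Z)$ is at most $1/\sqrt\pi$. Conditioning on $h$, we get
$$f_t(u)\le\big(1+O(d^{-1/5})\big)\frac{\sqrt{2\pi}\,\kappa t}{\sigma(u)}\qquad(u\in\mathcal U\setminus\mathcal E_t), \tag{13}$$
with the following values of $\kappa$:

1. $\kappa=\sqrt{2/e}$ for all $r$.
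2. $\kappa=1/\sqrt\pi$ if $r=0$.
3. $\kappa=(1-c_\theta)/\sqrt\pi$ if $r=0$ and $\|u\|_\infty\ge\theta/2$, for fixed $\theta>0$ and some $c_\theta\in(0,1)$.

For the third value, note that the largest entry belongs to $H$. Thus $E(\operatorname{Re}h)^2\ge\theta^2/8$, while $E(\operatorname{Re}h)^4\le C$. The Paley–Zygmund inequality gives $Ee^{-(\operatorname{Re}h)^2/11}\le1-c_\theta$. Now use $\sigma^2+2t^2\le11$ in
$$EF_t(h+\sigma Z)=\frac{\sqrt{2\pi}\,t}{\sqrt{\pi(\sigma^2+2t^2)}}\,Ee^{-(\operatorname{Re}h)^2/(\sigma^2+2t^2)} .$$

### B. A Uniform Bound on the Jacobian

For $\nu\in\mathbb T^N$, define the real-linear map $J_\nu:V\to\mathbb R^N$ by $(J_\nu v)_n=\operatorname{Re}(\bar\nu_n\,v\cdot s(n))$.

*Lemma 6:* Fix an integer $k$ and $\lambda\in(0,1]$, and let $N=2d+k$. Outside an event of negligible probability,
$$\det(J_\nu^TJ_\nu+\lambda dI)\le(d/e)^{2d}e^{6\sqrt\lambda\,d}\qquad\text{for all }\nu .$$

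*Proof:* Adding rows increases the determinant, so assume $N\ge D$. Fix $\nu$ and write $J=J_\nu$. Its rows are independent. By (1), the entries within a row are centered and uncorrelated, with variance $1/2$. An $l\times l$ minor therefore has second moment $l!\,2^{-l}$. Expanding in minors,
$$E\det(J^TJ+\lambda dI)=2^{-D}\sum_{j=0}^D\binom Dj\frac{N!\,(2\lambda d)^j}{(N-D+j)!}\le\frac{N!}{2^D}\sum_{j\ge0}\frac{(2\lambda dD)^j}{j!^2}.$$
This is at most $(d/e)^{2d}e^{4\sqrt\lambda d+o(d)}$.

Concentration follows the method of Guionnet and Zeitouni [17]. The function $x\mapsto\log(x^2+\lambda d)+x^2/(\lambda d)$ is even and convex. Its sum over the singular values,
$$\ell(J)=\log\det(J^TJ+\lambda dI)+\|J\|_F^2/(\lambda d),$$
is therefore convex in $J$, and hence in $S$. The first term is $\sqrt{2/\lambda}$-Lipschitz in the Frobenius norm. The second is $O(1)$-Lipschitz when all $|s_j(n)|\le1$. For unimodular entries, the second term equals $N(d-1)/(\lambda d)+O(1)$.

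Talagrand's inequality [18, Thm. 2.1.13] states that a convex $1$-Lipschitz function of independent complex variables bounded by $1$ deviates from its median by $x$ with probability at most $Ce^{-cx^2}$. The median of the determinant is at most twice its mean. So the determinant is at most $(d/e)^{2d}e^{5\sqrt\lambda d}$, except with probability $Ce^{-cd^2}$.

Finally, changing each $\nu_n$ by at most $1/d$ changes $J$ by $O(1)$ in the Frobenius norm. A union bound over $(Cd)^N$ values of $\nu$ completes the proof. ∎

### C. Excluding Spread Solutions

*Lemma 7:* Fix $\delta$ and $\theta>0$, and let $d\to\infty$.

(a) If $N=2d+k$ with fixed $k\ge0$, a spread solution exists with probability at most $(2\pi p^{k+1}/e+o(1))^d$.

(b) If $N=2d-1$, a spread solution with $r=0$ exists with probability at most $e^{-cd}$.

(c) If $N=2d-2$, a spread solution with $r=0$ and $\|u\|_\infty\ge\theta\|u\|$ exists with probability at most $e^{-cd}$.

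*Proof:* Fix $\beta\in(p,1)$, $\lambda\in(0,1]$, and $b>0$. Put $K=2/\sqrt\lambda$ and $t_0=\beta^d$. We bound the probability that a solution exists while $\|S\|\le K_b\sqrt N$ and the conclusion of Lemma 6 holds. At a polynomial cost, fix $\hat r$ and define $F_t$ using $\Gamma_{\hat r}$. Put
$$W_t(u)=\prod_{n=1}^NF_t(u\cdot y(n)),\qquad\text{so that}\quad EW_t(u)=f_t(u)^N .$$
We show that a solution forces an integral of $W_t$ over a deterministic set to be much larger than its mean.

By (13), $f_t\le C_1t$ on $\mathcal U\setminus\mathcal E_t$. Fix $C_0\ge\max(8e^4C_1,4K/\delta)$, and let
$$\mathcal G_t=\{u\in\mathcal U:f_t(u)\le C_0t\}.$$
Use the $O(d)$ scales $t=t_0,2t_0,4t_0,\dots$, ending at the first $t\ge1/C_0$. At the last scale, $\mathcal G_t=\mathcal U$.

Let $(r,u_0)$ be a spread solution. At every scale, the ball $B(u_0,Kt)\subset V$ lies in $\mathcal U$. By (4) and the bound on $\|S\|$,
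$$W_t\ge e^{-Cd}\quad\text{on }B(u_0,Kt). \tag{14}$$
The *stopping scale* of $u_0$ is the smallest scale with $B(u_0,Kt)\subset\mathcal G_t$.

*Case 1: The stopping scale is $t>t_0$.* Some $u\in B(u_0,Kt/2)$ then has $f_{t/2}(u)>C_0t/2$. We claim that $\mathcal E_t$ contains at least half of $B(u,t)$.

Suppose not, and let $v$ be uniform in $B(0,t)$. For fixed $y$ we have $E_v|v\cdot y|^2\le t^2$. So, with probability at least $1/4$, both $|v\cdot y|\le2t$ and $u+v\notin\mathcal E_t$. For $|w|\le2t$ we have $F_t(z+w)\ge e^{-4}F_{t/2}(z)$. Averaging over $y$ and $v$ gives $f_{t/2}(u)\le4e^4C_1t\le C_0t/2$, a contradiction.

Since $B(u,t)\subset B(u_0,Kt)$, (14) now gives
$$\int_{B(u_0,Kt)\cap\mathcal E_t\cap\mathcal G_t}W_t\ge e^{-Cd}t^Dd^{-d}.$$
On the other hand,
$$E\int_{\mathcal E_t\cap\mathcal G_t}W_t\le(C_0t)^N\operatorname{vol}(\mathcal E_t). \tag{15}$$
By Lemma 5 and Markov's inequality, this case has probability at most $t^{N-D}$ times a negligible quantity.

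*Case 2: The stopping scale is $t=t_0$, and $r>d$.* The curve has radius at most $1/d$, so $\int F_t=o(t)$. Hence $f_t=o(t)$ uniformly on $\mathcal U\setminus\mathcal E_t$. Together with (15) and $\operatorname{vol}(\mathcal U)\le e^{Cd}d^{-d}$, this shows that $E\int_{\mathcal G_t}W_t$ is at most $t^Nd^{-d}$ times a negligible quantity. By (14), we obtain the same bound as in Case 1.

*Case 3: The stopping scale is $t=t_0$, and $r\le d$.* Let $\nu_n$ be $s_1(n)$ times a unit normal to $\Gamma_r$ at $u_0\cdot y(n)$. Since $t$ is exponentially small, (3) and (4) give
$$W_t(u_0+v)\ge\tfrac12e^{-\|J_\nu v\|^2/(2t^2)}\qquad(\|v\|\le Kt).$$
A Gaussian vector with covariance $t^2(J_\nu^TJ_\nu+\lambda dI)^{-1}$ has mean square norm at most $2t^2/\lambda$. It therefore lies in $B(0,Kt)$ with probability at least $1/2$. By Lemma 6,
$$\int_{B(u_0,Kt)}W_t\ge\tfrac14(2\pi t^2)^{D/2}(e/d)^de^{-3\sqrt\lambda d}. \tag{16}$$

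For the mean we need
$$\int_{\mathcal U}\sigma(u)^{-N}du\le(\pi e/d)^de^{o(d)}. \tag{17}$$
Indeed, there are $e^{o(d)}$ possible sets $H$, and the coordinates in $H$ contribute volume $e^{o(d)}$. With $l=d-|H|$, the other coordinates contribute at most
$$\frac{2\pi^l}{(l-1)!}\int_c^3x^{2l-1-N}dx=(\pi e/d)^de^{o(d)},$$
because $2l-N=O(\sqrt d)$.

Integrate $W_t$ over $\mathcal G_t$. In (c), restrict the domain further to $\|u\|_\infty\ge\theta/2$; it still contains the ball in (16). By (13), (15), and (17), the mean of this integral is at most $(\sqrt{2\pi}\kappa t)^N(\pi e/d)^de^{o(d)}$. Comparison with (16) bounds the probability of Case 3 by
$$(\pi\kappa^2)^de^{3\sqrt\lambda d+o(d)}\,t_0^{N-D}. \tag{18}$$

For (a), we have $N-D=k+1$ and $\pi\kappa^2=2\pi/e$. Cases 1 and 2 are negligible. The claim follows because $\beta-p$, $\lambda$, and $e^{-b}$ can be taken arbitrarily small.

For (b) and (c), we have $r=0$. All positive multiples of $u_0$ with norm in $[1,2]$ are then solutions of the same kind. For each scale $t$, choose a maximal $2Kt$-separated set among the points of this segment that stop at $t$. The intervals of length $4Kt$ around the chosen points cover the segment. Hence some scale has at least $c/(dt)$ chosen points.

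The open balls of radius $Kt$ around these points are disjoint, so the lower bounds on the integrals add. This replaces $t^{N-D}$ by $Cd\,t^{N-D+1}$ in each case. Since $N-D+1\ge0$, Case 1 remains negligible, and Case 2 does not occur. The bound (18) becomes $\beta^de^{3\sqrt\lambda d+o(d)}$ in (b), and $(1-c_\theta)^{2d}e^{3\sqrt\lambda d+o(d)}$ in (c). Choose $\lambda$ small. ∎

## V. THE NUMBER OF SAMPLES REQUIRED

### A. Identifiability With $2d$ Samples

***Theorem 8:*** *For i.i.d. CM symbols with a fixed law satisfying (1) and largest atom $p$,*
$$\limsup_{d\to\infty}P(d,2d)^{1/d}\le 2\pi p/e<0.771 .$$

*Proof:* By (2), Lemma 4, and Lemma 7(a), for every $\varepsilon>0$ and large $d$,
$$P(d,2d)\le d(\rho+\varepsilon)^{2d}+d\big(2\pi p/e+o(1)\big)^d .$$
Since $p\le1/3$, we have $\rho^2\le p^2(3-2p)^2\le2p\le2\pi p/e$. Let $\varepsilon\to0$. ∎

### B. Nonidentifiability With $2d-1$ Samples

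***Theorem 9:*** *Under the same assumptions, $P(d,2d-1)\to1$ as $d\to\infty$.*

*Proof:* We show that identifiability imposes many sign conditions on the last sample. The topological step is a variant of the usual proof of invariance of the degree.

Fix an integer $m$ and a small $\theta>0$. For each $i$, consider the real vector space
$$\mathcal K_i=\{u\in\mathbb C^d:\ u_i\in\mathbb R,\ \operatorname{Re}(\overline{s_i(n)}\,u\cdot s(n))=0\text{ for }n\le2d-2\}.$$
Its dimension is at least one. If it were larger, a nonzero vector would also satisfy the equation for $n=2d-1$. Apply Lemma 4 with $\rho+\varepsilon<1$, and Lemma 7(b),(c). With probability $1-o(1)$, every $\mathcal K_i$ is spanned by a unit vector $u^i$ with $\|u^i\|_\infty\le\theta$. Fix the first $2d-2$ samples so that this holds.

On $\mathbb{CP}^{d-1}$ define
$$\Psi_n([g])=\frac{|g\cdot s(n)|^2-|g\cdot s(1)|^2}{\|g\|^2},\qquad\Psi=(\Psi_2,\dots,\Psi_{2d-2}).$$
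All these functions vanish at each $[e_i]$. In the chart $g=e_i+v$, $v_i=0$, the kernel of $d\Psi$ at $[e_i]$ is spanned by $u^i-u^i_ie_i$. So $\Psi$ is a submersion there. The derivative of $\Psi_{2d-1}$ in this direction is $2\Delta_i$, where
$$\Delta_i=\operatorname{Re}\Big(\bar s_i\sum_ku^i_ks_k\Big),\qquad s_k=s_k(2d-1).$$

Choose disjoint closed coordinate boxes around the points $[e_i]$, with coordinates $(\Psi,x_i)$, $|x_i|\le1$, and with $x_i$ increasing in the above direction. By Sard's theorem, $\Psi$ has regular values $w_j\to0$. For large $j$, the closed one-manifold $\Psi^{-1}(w_j)$ crosses each box in one segment. Its arcs outside the boxes pair the $2d$ ends $(i,\pm1)$. Pass to a subsequence on which this pairing is constant. The pairing does not depend on the last sample.

Suppose the full data set is identifiable. Then $\Psi$ and $\Psi_{2d-1}$ have no common zero other than the $[e_i]$. Indeed, such a zero would rescale to a spurious vector or satisfy $Sg=0$, and both are excluded by Lemma 1 and its proof. By compactness, $\Psi_{2d-1}$ has no zero on the outside arcs for large $j$. It therefore has the same sign at paired ends. It also has constant sign on each half-segment $\{\Psi=0,\ 0<\pm x_i\le1\}$. Letting $j\to\infty$, we conclude that
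$$\epsilon\epsilon'\Delta_i\Delta_{i'}\ge0\quad\text{whenever }(i,\epsilon)\text{ is paired with }(i',\epsilon'). \tag{19}$$
For $i=i'$, this says that $\Delta_i=0$.

Each pair shares an index with at most two other pairs. For large $d$ we can therefore choose $m$ pairs with disjoint index sets. Let $I$ be the union of these sets, and put $w_i'=\sum_{k\notin I}u^i_ks_k$ for $i\in I$. Then
$$|\Delta_i-\operatorname{Re}(\bar s_iw_i')|\le2m\theta .$$
By the Berry–Esseen theorem for the real parts, all $|w_i'|$ exceed $10m\theta$, except with probability $O(m^2\theta)$.

Condition on the symbols outside $I$, and assume this holds. The variables $X_i=\operatorname{Re}(\bar s_iw_i')/|w_i'|$, $i\in I$, are independent. They are bounded by $1$, with mean $0$ and variance $1/2$. From
$$\tfrac12=EX_i(1+X_i)\le\tfrac6{25}+2\Pr(X_i>\tfrac15)$$
we get $\Pr(X_i>1/5)\ge1/8$, and likewise for $-X_i$. These two events force $\Delta_i>0$ and $\Delta_i<0$, respectively. Thus there are $m$ independent events, each of probability at least $1/64$, any one of which violates (19). Therefore
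$$\limsup_{d\to\infty}\big(1-P(d,2d-1)\big)\le(63/64)^m+O(m^2\theta).$$
Let $\theta\to0$ and then $m\to\infty$. ∎

### C. The Exact Exponent for PSK Signals

***Theorem 10:*** *Fix $L\ge3$ and $\varepsilon>0$. There is $N_0$ such that i.i.d. uniform $L$-PSK sources satisfy*
$$\rho_L^N\le P(d,N)\le(\rho_L+\varepsilon)^N$$
*whenever $d\ge3$ and $N\ge\max(N_0,2d+1)$.*

*Proof:* For even $L$, (6) and inclusion–exclusion give $\Pr(|s_1+s_2+s_3|=1)=3/L-3/L^2$. For odd $L$, the combination
$$\frac{s_1+e^{i\pi/L}s_2}{2\cos(\pi/2L)}$$
is unimodular when $s_2/s_1\in\{1,e^{-2\pi i/L}\}$, which has probability $2/L$. In each case one fixed vector is spurious with probability at least $\rho_L^N$. This proves the lower bound.

For the upper bound, take $\delta$ from Lemma 4 for $\varepsilon/2$. If $d\le\delta N$, that lemma covers every solution. Otherwise $d>\delta N$ is large, and it remains to bound the probability of a spread solution. Fix $k\ge1$ with $(2\pi/e)L^{-k-1}<\rho_L^{1/\delta}$.

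If $N\ge2d+k$, apply Lemma 7(a) to the first $2d+k$ samples. This gives the bound $\rho_L^{d/\delta}\le\rho_L^N$.

If $N<2d+k$, apply it to the first $2d+1$ samples. Since $(2\pi/e)L^{-2}<4L^{-2}\le\rho_L^2$, this gives the bound $\rho_L^{2d}\le\rho_L^{N-k}$.

By (2), $P(d,N)\le N\big[(\rho_L+\varepsilon/2)^N+\rho_L^{N-k}\big]$, which proves the claim. ∎

The range $N\ge2d+1$ cannot be extended to $N=2d$ when $L=5$ or $L\ge7$. Given the first $2d-1$ samples, the last one is a multiple of the first with probability $L^{1-d}$. Theorem 9 then gives $P(d,2d)\ge(1-o(1))L^{1-d}$, and $1/L>\rho_L^2$ for these $L$.

For QPSK, Theorem 10 gives $P(d,N)=(9/16+o(1))^N$. The faster decay printed in [2, eq. (25)], which contains the factor $(2/L)^{N-1}$, is incompatible with the lower bound above. The discrepancy traces to [2, eq. (21)], where the moment generating function should be $1+(2/L)(\cosh\nu-1)$ rather than $(2/L)\sinh\nu$.

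## VI. CONCLUSION

For every fixed CM law with $Es=Es^2=0$, identifiability of a large noise-free mixture of i.i.d. sources changes from unlikely to likely at exactly $2d$ samples. For fixed $L$-PSK with $L\ge3$ and $d\ge3$, one further sample is enough for the failure exponent to be determined by combinations of just two or three sources. We have not determined the exact exponent at $N=2d$, and the proofs give neither numerical bounds for small $d$ nor an efficient separation algorithm.

## APPENDIX
## BOUNDING THE RICE DENSITY

With $a=|w|$, the density of $|w+Z|$ is $R(x)=2xe^{-x^2-a^2}I_0(2ax)$, where $I_0(z)=\sum_j(z/2)^{2j}/j!^2$. We show that $R(x)^2\le2/e$.

Since $I_0(2ax)\le e^{a^2x^2}$, we have $R(x)\le2xe^{-x^2+a^2(x^2-1)}$. For $x\le1$, this is at most $2xe^{-x^2}\le\sqrt{2/e}$. For $x\ge1$ and $a^2\le1/2$, it is at most $2xe^{-(x^2+1)/2}\le2/e<\sqrt{2/e}$.

Now let $a^2\ge1/2$, and put $c_j=4^{-j}\binom{2j}j$. The sequence $(2j+1)c_j^2$ decreases from $1$. Squaring the series for $I_0$ therefore gives
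$$2zI_0(z)^2=\sum_{j\ge0}(2j+1)c_j^2\frac{(2z)^{2j+1}}{(2j+1)!}\le\sinh2z\le\tfrac12e^{2z}.$$
With $v=x-a$, it follows that
$$R(x)^2\le\frac x{2a}e^{-2v^2}\le\tfrac12e^{v/a-2v^2}\le\tfrac12e^{1/(8a^2)}\le\tfrac12e^{1/4}<\frac2e .$$
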